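# Semi-Universal Indexability and Its Limits for Dynamic Multichannel Access under Model Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the restless bandit that models dynamic access to Gilbert–Elliott channels. Liu and Zhao proved that it is indexable when the transition probabilities are fixed. They also found that, for identical channels, Whittle's index policy depends only on the order of $p_{11}$ and $p_{01}$. We ask whether this order also guarantees the existence of the index when the model varies over time. If $p_{11}\ge p_{01}$ in every slot, it does, for every discount factor, every observed variation, every session length distribution and any free side information. If $p_{11}<p_{01}$ in every slot, indexability is guaranteed exactly when the discount factor is at most $(\sqrt5-1)/2$. One change of order lowers this threshold to $1/2$. A fixed negatively correlated channel is indexable whenever the session length has a nondecreasing hazard rate, but one small decrease of the hazard rate can destroy indexability. For time-invariant channels with noisy side information, we prove indexability for both orders and obtain the index from a single formula.

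**Index Terms:** Restless multi-armed bandit, Whittle's index, indexability, time-varying channel, side information, finite horizon.

## I. Introduction

### A. Indexability and Semi-Universality

In a restless multi-armed bandit process (RMBP), a player activates $K$ of $N$ arms in each slot, and all arms keep evolving. Whittle [1] proposed to rank each arm by the smallest subsidy for passivity at which it would rest. This ranking is defined when a larger subsidy never turns a resting arm back into an active one. An arm with this property is called *indexable*.

Liu and Zhao [2] studied arms that are two-state Markov channels, observed only when sensed. They proved indexability and computed the index. For identical channels, they showed that the index policy is *semi-universal*: it needs only the order of the transition probabilities $p_{11}$ and $p_{01}$. They concluded that the policy tracks model variations that preserve this order.

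### B. Dynamic Multichannel Access under Model Variations

A channel whose transition probabilities vary is a different arm, and the indexability proof in [2] does not apply to it. That proof relies on explicit value functions, which require a fixed transition matrix and geometric discounting. These are lost when a receiver moves, when primary traffic follows a cycle, or when a session has a deadline. They are also lost when a pilot signal gives noisy information about channels that are not sensed.

This leads to our question. *Is indexability itself semi-universal? That is, does the order of $p_{11}$ and $p_{01}$ in each slot guarantee that Whittle's index exists?*

### C. Main Results

Let $\beta$ be the discount factor and let $\varphi=(\sqrt5-1)/2\approx0.618$. The answer, given in Theorem 4, is as follows.

| Order of $p_{11}(t)$ and $p_{01}(t)$ | All such channels are indexable |
|---|---|
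| always $p_{11}\ge p_{01}$ | for every $\beta$ |
| always $p_{11}<p_{01}$ | if and only if $\beta\le\varphi$ |
| changes a finite, nonzero number of times | if and only if $\beta\le1/2$ |
| changes infinitely often | if $\beta\le1/2$, and not if $\beta\ge0.57$ |

The first row holds in much greater generality (Theorem 1). The variation may be random, the session length is arbitrary, and the user may receive side information about the channel state. The proof follows two users on one sample path and shows that their bad observations alternate.

Time invariance gives indexability for a separate reason. Theorem 2 reduces a time-invariant channel, with either order and with side information, to a single stopping problem. This yields one formula for the index, which covers the seven cases of [2, Theorem 2].

Finally, we keep a negatively correlated channel fixed and vary only the session length distribution (Theorem 5). Every nondecreasing hazard rate, and hence every finite horizon, gives an indexable arm. For each $\beta>\varphi$, some channel loses indexability under a hazard rate that decreases just once.

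We treat discounted and total rewards. The average reward criterion is not considered.

### D. Related Work

The time-invariant discounted problem was also solved by Le Ny, Dahleh and Feron [3]. Niño-Mora rederived the index through partial conservation laws [4], [5]. Extensions cover reset processes under monotonicity conditions [6] and noisy observation of the activated arm [7]. These models are time-invariant. Akbarzadeh and Mahajan [8] proved indexability for general arms when $\beta<1/2$, and for arms that restart from a fixed distribution when activated. The sufficiency of $\beta\le1/2$ in our table is essentially their result.

Mate *et al.* [9] study finite horizons for partially observed arms that earn rewards whether or not they are activated. They derive indexability from the optimality of threshold policies. In our model threshold policies are always optimal, yet indexability can fail.

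We borrow several ideas. The threshold argument is that of [2, Lemma 2]. Comparing two initial actions by their effect on the total active time goes back to [1] and to the marginal workloads of [10]. Ahmad *et al.* [11] compared the bad observations of two round-robin trajectories to prove optimality of myopic sensing. Dance and Silander [12] compared two orbits of a threshold policy for Kalman filter arms. The ratio in Theorem 2 is of the type introduced by Gittins [13]. Bank and Föllmer [14] use such ratios to solve a stopping problem for all prices at once.

### E. Organization

Sec. II gives the model, and Sec. III a criterion for indexability. Sec. IV treats positively correlated channels, and Sec. V time-invariant channels. Sec. VI treats negative correlation and changes of order. Sec. VII concludes. The longer proofs are in the appendices.

## II. Problem Statement and Restless Bandit Formulation

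### A. Channels in an Observed Environment

A user senses $K$ of $N$ independent channels in each slot. Sensing channel $i$ earns $B_i$ if its state is good ($1$) and nothing if it is bad ($0$). Indexability concerns one arm at a time, so we drop $i$ and take $B=1$. The index scales linearly with $B$.

Besides its state $S(t)$, the channel has an *environment* $Y(t)$ in a countable set. The environment is observed at the start of each slot, whatever the action. The pair is a Markov chain that the actions do not affect. It is described by the $2\times2$ matrices

$$\mathbf P_{y,z}(j,k)=\Pr[Y(t+1)=z,\ S(t+1)=k\mid Y(t)=y,\ S(t)=j].$$

We allow $\sum_{z,k}\mathbf P_{y,z}(j,k)<1$. The deficit is the probability that the session ends. Let $\zeta\le\infty$ be the last slot of the session. We take $0<\beta\le1$ and assume that, from every initial state,

$$\mathbb E\sum_{t=1}^{\zeta}\beta^{t-1}<\infty. \tag{1}$$

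**Definition 1.** The channel is *positively correlated* if $\det\mathbf P_{y,z}\ge0$ for all $y,z$. It is *negatively correlated* if $\det\mathbf P_{y,z}\le0$ for all $y,z$.

A stochastic matrix $\mathbf P=\{p_{jk}\}$ has determinant $p_{11}-p_{01}$. In the following cases, which may be combined, the sign is therefore set by the order of $p_{11}$ and $p_{01}$.

- *Deterministic variation.* Take $Y(t)=t$ and $\mathbf P_{t,t+1}=\{p_{jk}(t)\}$.
- *Random variation.* Take $\mathbf P_{y,z}=q(y,z)\mathbf P^{(y)}$, where $q$ is the kernel of an observed modulating chain.
- *Random session length.* Take $Y(t)=t$ and $\mathbf P_{t,t+1}=(1-\eta_t)\mathbf P$, where $\eta_t=\Pr[\zeta=t\mid\zeta\ge t]$ is the hazard rate. A finite horizon $T$ has $\eta_t=0$ for $t<T$ and $\eta_t=1$ for $t\ge T$.
- *Side information.* Take $\mathbf P_{y,z}(j,k)=p_{jk}\,q_k(z)$, where $q_k$ is the distribution of a pilot signal in state $k$.

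### B. Restless Bandit Formulation

Let $\omega$ be the conditional probability that the channel is good, given everything observed before the current action. The pair $(y,\omega)$ is a sufficient statistic [15] and is the state of the arm.

After the action, the belief is $\hat\omega=S(t)$ if the channel is sensed and $\hat\omega=\omega$ otherwise. The next environment is $z$ with probability $\lambda_{y,z}(\hat\omega)$, and the next belief is then $\mathcal T_{y,z}(\hat\omega)$, where

$$\lambda_{y,z}(x)=\sum_{k}\big[(1-x)\mathbf P_{y,z}(0,k)+x\mathbf P_{y,z}(1,k)\big],\qquad
\mathcal T_{y,z}(x)=\frac{(1-x)\mathbf P_{y,z}(0,1)+x\mathbf P_{y,z}(1,1)}{\lambda_{y,z}(x)}.$$

Whenever the denominators are positive, direct subtraction gives

$$\mathcal T_{y,z}(x)-\mathcal T_{y,z}(x')=\frac{(x-x')\det\mathbf P_{y,z}}{\lambda_{y,z}(x)\lambda_{y,z}(x')}. \tag{2}$$

Thus the update preserves the order of beliefs under positive correlation and reverses it under negative correlation. For a fixed channel without side information we write $\mathcal T(x)=xp_{11}+(1-x)p_{01}$.

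## III. Indexability and a Counting Criterion

### A. The Single-Armed Bandit with Subsidy

Suppose that each passive slot of the session earns a subsidy $m$. Subtracting $m$ from the reward of every slot does not change the optimal actions. We therefore work with

$$V_m(y,\omega)=\sup\ \mathbb E\sum_{t=1}^{\zeta}\beta^{t-1}u(t)\,(S(t)-m),$$

where $u(t)=1$ means sensing and $u(t)=0$ means resting. Let $V_m(y,\omega;u)$ be the supremum when the first action is $u$. Then $V_m(y,\omega)=\max_uV_m(y,\omega;u)$, and

$$V_m(y,\omega;0)=\beta\sum_z\lambda_{y,z}(\omega)\,V_m(z,\mathcal T_{y,z}(\omega)), \tag{3}$$

$$V_m(y,\omega;1)=\omega-m+\omega V_m(y,1;0)+(1-\omega)V_m(y,0;0). \tag{4}$$

Put $\Delta_m(y,\omega)=V_m(y,\omega;1)-V_m(y,\omega;0)$. By (1), the policy that senses exactly when $\Delta_m>0$ is optimal. We call it *the* optimal policy. Its passive set is $\mathcal P(m)=\{\Delta_m\le0\}$.

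**Definition 2.** The arm is *indexable* if $\mathcal P(m)$ grows monotonically from the empty set to the whole state space as $m$ increases. *Whittle's index* is then $W(y,\omega)=\inf\{m:(y,\omega)\in\mathcal P(m)\}$.

### B. The Optimal Policy

**Lemma 1.**

1. $\Delta_m(y,\omega)$ is continuous and concave in $\omega$. It is at least $\omega-m$, with equality at $\omega=0$ and $\omega=1$.
2. $\mathcal P(m)$ is empty for $m<0$ and is the whole state space for $m\ge1$.
3. If $m<1$, $\Delta_m(y,\omega)\ge0$ and $\omega'>\omega$, then $\Delta_m(y,\omega')>0$.

*Proof.* A fixed rule mapping observations to actions has a value that is affine in $\omega$, with coefficients bounded through (1). Hence $V_m(y,\cdot\,;0)$ is convex and Lipschitz, and part 1 follows from (4). It gives $\Delta_m>0$ for $m<0$. For $m\ge1$ we have $V_m\equiv0$, so $\Delta_m=\omega-m\le0$. Part 3 follows from concavity and $\Delta_m(y,1)>0$. ∎

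### C. Counting Good and Bad Observations

Fix $m\in(0,1)$ and an initial state $(y,\omega)$. Place two users on the same realization of $(Y,S)$. In the first slot, user I senses and user II rests. Afterwards each follows the optimal policy, using only its own observations.

Each user's belief is a true conditional probability, so the denominators in (2) are almost surely positive for both. By Lemma 1, *after the first slot, a user can sense alone only if its belief is strictly larger than the other's.*

Let $d(t)=u^{\rm I}(t)-u^{\rm II}(t)$ and define

$$G_m=\mathbb E\sum_{t=1}^{\zeta}\beta^{t-1}d(t)S(t),\qquad H_m=\mathbb E\sum_{t=1}^{\zeta}\beta^{t-1}d(t)(1-S(t)).$$

These are user I's discounted excesses of good and of bad observations.

**Lemma 2.** Let $a,b\ge0$ be constants, not both zero. If $aG_m+bH_m\ge0$ for all $m\in(0,1)$ and all initial states, then the arm is indexable.

*Proof.* The two users attain $V_m(y,\omega;1)$ and $V_m(y,\omega;0)$, so $\Delta_m=(1-m)G_m-mH_m$. Each of these two values is a supremum of affine functions of $m$ with bounded slopes, and is therefore Lipschitz in $m$. Where it is differentiable, its derivative is minus the expected discounted active time of any policy attaining it. Thus $d\Delta_m/dm=-(G_m+H_m)$ for almost every $m$, and there

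$$\frac{d}{dm}\,\frac{\Delta_m}{am+b(1-m)}=-\frac{aG_m+bH_m}{(am+b(1-m))^2}\le0.$$

The ratio is locally Lipschitz on $(0,1)$, hence nonincreasing. So $\mathcal P(m)\subseteq\mathcal P(m')$ for $0<m<m'<1$. By Lemma 1, $\mathcal P(0)$ contains only states with $\omega=0$, and these are passive for all $m\ge0$. Lemma 1 also covers $m<0$ and $m'\ge1$. ∎

For $\beta\le1/2$ we have $G_m+H_m\ge1-\beta/(1-\beta)\ge0$. Every arm of our class is then indexable, in agreement with [8].

## IV. Positively Correlated Channels

The next lemma says that the bad slots seen by only one user alternate between the two users, starting with user I.

**Lemma 3.** Let the channel be positively correlated. Let $X(t)=\sum_{s\le t}d(s)(1-S(s))$. Almost surely, one of the following holds in each slot $t\le\zeta$:

- (a) $X(t)=0$ and $\hat\omega^{\rm I}(t)\ge\hat\omega^{\rm II}(t)$;
- (b) $X(t)=1$ and $\hat\omega^{\rm I}(t)\le\hat\omega^{\rm II}(t)$.

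*Proof.* In slot 1, (a) holds if $S(1)=1$ and (b) holds if $S(1)=0$. Suppose the claim holds in slot $t$. By (2), the beliefs are in the same order at the start of slot $t+1$. If neither user senses, the same case persists. If both sense, $X$ is unchanged and the beliefs become equal, so again the same case persists.

Suppose that exactly one user senses. Under (a), it must be user I. A good observation raises its belief to $1$ and preserves (a). A bad observation lowers its belief to $0$ and gives (b).

Under (b), it must be user II. A good observation raises its belief to $1$ and preserves (b). A bad observation lowers its belief to $0$ and gives (a). ∎

**Theorem 1.** Every positively correlated channel is indexable, for every $\beta\in(0,1]$ satisfying (1).

*Proof.* Set $X(0)=0$ and $X(t)=X(\zeta)$ for $t>\zeta$. Summation by parts and Lemma 3 give

$$\sum_{t=1}^n\beta^{t-1}\big(X(t)-X(t-1)\big)=\beta^{n-1}X(n)+(1-\beta)\sum_{t=1}^{n-1}\beta^{t-1}X(t)\ge0.$$

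Dominated convergence yields $H_m\ge0$. Apply Lemma 2 with $(a,b)=(0,1)$. ∎

**Corollary 1** (*Properties of Whittle's index*). For a positively correlated channel, $\omega\le W(y,\omega)\le1$, and $W(y,\omega)$ is strictly increasing in $\omega$. Hence, for identical such channels under a common deterministic variation, Whittle's index policy exists and is the myopic policy.

*Proof.* The bounds follow from Lemma 1. Let $\omega<\omega'$ and $m=W(y,\omega)$. Since $\Delta_1(y,\omega)<0$, continuity in the subsidy gives $m<1$ and $\Delta_m(y,\omega)=0$. By Lemma 1, $\Delta_m(y,\omega')>0$, so $W(y,\omega')>m$. ∎

The queue rule of [2] implements the myopic policy. Under positive correlation it is therefore the Whittle index policy of the varying model itself.

Theorem 1 also justifies computing the index by bisection on $m$. Consider deterministic variation with horizon $T$. Each value $V_m(t,j;0)$, $j\in\{0,1\}$, is a maximum over the next sensing slot. Backward recursion thus evaluates $\Delta_m$ in $O(T^2)$ operations, and an index to accuracy $\epsilon$ costs $O(T^2\log(1/\epsilon))$.

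## V. Time-Invariant Channels with Side Information

In this section $\beta<1$, the session does not end, and $\mathbf P_{y,z}$ does not depend on $y$. The state is then $\omega$ alone. This covers any fixed Gilbert–Elliott channel with a memoryless pilot. No assumption is made on the sign of the correlation.

Consider an auxiliary problem. The user waits $n\in\{1,2,\dots,\infty\}$ slots, where $n$ is a stopping time of the side information. It then senses once, at price $k\in\mathbb R$, and leaves. With $\beta^\infty=0$, define

$$U_k(\omega)=\sup_n\mathbb E_\omega\big[\beta^n(S(1+n)-k)\big],\qquad
\kappa(\omega)=\inf_n\frac{\omega-\mathbb E_\omega[\beta^nS(1+n)]}{1-\mathbb E_\omega[\beta^n]}.$$

**Theorem 2.** The arm is indexable, and its Whittle index is

$$W(\omega)=\frac{k+U_k(0)}{1+U_k(0)-U_k(1)}\quad\text{evaluated at }k=\kappa(\omega). \tag{5}$$

*Proof.* The function $U_k(\omega)$ is nonnegative and $\beta$-Lipschitz in $k$. So $\omega-k-U_k(\omega)$ is continuous and strictly decreasing in $k$. By the definitions, it is nonnegative exactly when $k\le\kappa(\omega)$. Its zero is therefore $\kappa(\omega)$.

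It follows that $\alpha_0(k)=k+U_k(0)$ increases strictly and vanishes at $\kappa(0)\le0$. Likewise, $\alpha_1(k)=1-k-U_k(1)$ decreases strictly and vanishes at $k=1$. Hence $\mu=\alpha_0/(\alpha_0+\alpha_1)$ is an increasing bijection from $[\kappa(0),1]$ onto $[0,1]$.

Given $m\in[0,1]$, let $k=\mu^{-1}(m)$ and $c=1/(\alpha_0(k)+\alpha_1(k))>0$. We claim that

$$V_m(\omega)=c\,\max\{\omega-k,\ U_k(\omega)\}. \tag{6}$$

Substitute the right side into (3). The optimality equation of the stopping problem shows that the result is $cU_k(\omega)$. Then (4) is the affine function with values

$$-m+cU_k(0)=-ck\ \ \text{at }\omega=0,\qquad 1-m+cU_k(1)=c(1-k)\ \ \text{at }\omega=1.$$

This function is $c(\omega-k)$. So (6) is a bounded solution of the optimality equation, and that solution is unique because $\beta<1$.

Consequently $\Delta_m(\omega)=c(\omega-k-U_k(\omega))$. The belief $\omega$ is passive exactly when $\mu^{-1}(m)\ge\kappa(\omega)$. Lemma 1 gives $\Delta_0(\omega)\ge0\ge\Delta_1(\omega)$, so $\kappa(\omega)\in[\kappa(0),1]$. The arm is therefore indexable with $W=\mu\circ\kappa$. ∎

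**Corollary 2.** Without side information, (5) holds with

$$\kappa(\omega)=\min\Big\{\omega,\ \frac{\omega-\beta\mathcal T(\omega)}{1-\beta}\Big\},\qquad U_k(j)=\max\Big\{0,\ \sup_{n\ge1}\beta^n(\mathcal T^n(j)-k)\Big\}.$$

*Proof.* Stopping times are now deterministic. Let $x=p_{11}-p_{01}$ and let $\omega_o$ be a fixed point of $\mathcal T$. The ratio defining $\kappa$ equals $\omega_o+(\omega-\omega_o)\theta_n$, where $\theta_n=(1-\beta^nx^n)/(1-\beta^n)$. Factoring the geometric sums shows that $1=\theta_\infty\le\theta_n\le\theta_1$. The infimum is thus attained at $n=1$ or $n=\infty$. ∎

## VI. Negative Correlation and Changes of Order

### A. Indexability up to the Golden Ratio

Under negative correlation the bad observations need not alternate. A weighted count still works when $\beta\le\varphi$. We use the identity $1/\varphi=1+\varphi$.

**Theorem 3.** Every negatively correlated channel is indexable when $\beta\le\varphi$.

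*Proof.* Let $Z(t)=\sum_{s\le t}\beta^{s-1}d(s)\,[S(s)+\varphi(1-S(s))]$. We show by induction that, for $t\le\zeta$,

$$Z(t)\ge\varphi\beta^{t-1},\qquad\text{and}\qquad Z(t)\ge\beta^{t-1}\ \text{ if }\ \hat\omega^{\rm I}(t)>\hat\omega^{\rm II}(t). \tag{7}$$

If $S(1)=1$, then $Z(1)=1$. If $S(1)=0$, then $Z(1)=\varphi$ and $\hat\omega^{\rm I}(1)=0$. Now assume (7) in slot $t$.

- *Case 1: $\hat\omega^{\rm I}(t)\le\hat\omega^{\rm II}(t)$.* The update reverses the order, so user II cannot sense alone in slot $t+1$. Hence $Z(t+1)\ge Z(t)\ge\varphi\beta^{t-1}\ge\beta^t$.
- *Case 2: $\hat\omega^{\rm I}(t)>\hat\omega^{\rm II}(t)$.* Here $Z(t)\ge\beta^{t-1}\ge(1+\varphi)\beta^t$. If user II alone observes a good state, then $Z(t+1)\ge\varphi\beta^t$ and $\hat\omega^{\rm II}(t+1)=1$. In every other event $Z$ falls by at most $\varphi\beta^t$, so $Z(t+1)\ge\beta^t$.

This proves (7), and so $G_m+\varphi H_m\ge0$. Apply Lemma 2. ∎

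### B. Order Sequences That Guarantee Indexability

We first show how indexability can fail.

**Example.** Take three slots and $\beta=1$. Let $p_{11}(1)=2/3$, $p_{01}(1)=1$ and $S(3)=S(2)$. For $0<m<1$ we have $V_m(2,x)=\max\{0,\ 2x-m(1+x)\}$. At $\omega=0.795$, equations (3) and (4) give the following values.

| $m$ | $V_m(1,\omega;0)$ | $V_m(1,\omega;1)$ | Optimal action |
|---|---|---|---|
| $0.80$ | $0.0820$ | $0.0770$ | rest |
| $0.84$ | $0.0126$ | $0.0206$ | sense |

The larger subsidy activates the arm. Sensing in slot 1 usually leads the user to rest in both remaining slots, so it increases the expected passive time.

A mirror image of this example shows that Theorem 1 needs a constant rate $B$. Take $p_{01}(1)=2/3$, $p_{11}(1)=1$, $\omega=0.199$, and rate $4$ in slot 1 only. Then $\Delta_{0.80}=-0.004$ and $\Delta_{0.84}=0.0094$.

Now let $\beta<1$, with an infinite horizon. An *order sequence* is a sequence $\sigma=(\sigma_t)_{t\ge1}$ of signs. It *guarantees indexability* if every channel with deterministic variation and $\operatorname{sign}(p_{11}(t)-p_{01}(t))=\sigma_t$ for all $t$ is indexable.

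**Theorem 4.**

- *Case 1: $\sigma$ is always $+$.* It guarantees indexability for every $\beta$.
- *Case 2: $\sigma$ is always $-$.* It guarantees indexability if and only if $\beta\le\varphi$.
- *Case 3: $\sigma$ changes a finite, nonzero number of times.* It guarantees indexability if and only if $\beta\le1/2$.
- *Case 4: $\sigma$ changes infinitely often.* It guarantees indexability if $\beta\le1/2$, and does not if $\beta\ge0.57$.

*Proof.* The guarantees are Theorem 1, Theorem 3 and the observation after Lemma 2. Appendix A constructs the counterexamples. ∎

In particular, for $\beta>\varphi$, positive correlation in every slot is both necessary and sufficient for the order to guarantee indexability.

### C. A Fixed Channel with a Random Session Length

Discounting can be read as a geometric session length [2]. Theorem 1 allows any other distribution when $p_{11}\ge p_{01}$. When $p_{11}<p_{01}$, the shape of the hazard rate matters.

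**Theorem 5.** Consider a fixed channel with $p_{11}<p_{01}$ and no side information. Let the session length be independent of the channel, with hazard rate $\eta_t$.

- (a) If $\eta_t$ is nondecreasing, the arm is indexable for every $\beta\in(0,1]$ satisfying (1).
- (b) Let $\varphi<\beta\le1$. For all sufficiently small $r>0$, the arm with
$$p_{01}=1,\qquad p_{11}=1-r,\qquad(\eta_1,\eta_2,\dots)=\frac r\beta\,(0,0,3,2,2,2,\dots)$$
is not indexable.

*Proof.* Part (a) is proved in Appendix B by counting good observations. Part (b) is proved in Appendix C. ∎

By Theorems 1 and 5(a), every fixed Gilbert–Elliott channel is indexable over every finite horizon. By Theorem 3, the range of $\beta$ in part (b) cannot be enlarged.

## VII. Conclusion

The indexability of the Gilbert–Elliott channel has two separate sources. Positive correlation makes the bad observations of two coupled users alternate, and this survives every observed variation of the transition probabilities. Time invariance reduces the arm to one stopping problem, whatever the sign of the correlation.

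When neither is present, indexability can fail. It does so above the sharp discount factor $(\sqrt5-1)/2$ for negative correlation, and above $1/2$ after a single change of order. We have not determined the exact range of discount factors for an individual order sequence that changes infinitely often. Theorem 4 leaves only $0.5<\beta<0.57$ open in that case.

## Appendix A: Proof of Theorem 4

Each counterexample violates indexability in one slot $s$. Earlier transitions do not affect the values in that slot. We take them to be deterministic with the required signs, so that every belief in slot $s$ is reachable, and we relabel $s$ as slot 1.

**Lemma 4.** Fix the transitions from slot 2 on, and let $a,m_0\in(0,1)$. Suppose that, for $(m,x)$ near $(m_0,a)$,

$$V_m(2,x)=c(m)\max\{0,\ x-k(m)\},$$

where $c>0$ and $k$ are smooth and $k(m_0)=a$. Put $D=c(m_0)k'(m_0)$, and take $b>a$ close to $a$. The arm is not indexable in either of the following cases:

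- (i) $\beta m_0D>1$, with $p_{11}(1)=a$ and $p_{01}(1)=b$;
- (ii) $\beta(1-m_0)D>1$, with $p_{01}(1)=a$ and $p_{11}(1)=b$.

*Proof.* Let $q=\omega$ in case (i) and $q=1-\omega$ in case (ii). Sensing in slot 1 leads to belief $a$ with probability $q$, and to $b$ otherwise. Resting leads to $qa+(1-q)b$. As long as $a\le k(m)\le qa+(1-q)b$, equations (3) and (4) give

$$\Delta_m(1,\omega)=\omega-m+\beta q\,c(m)\,(k(m)-a).$$

Since $k'(m_0)>0$, this applies for $\omega$ near $m_0$ and $m$ equal to or slightly above $m_0$. At $\omega=m_0$, the expression vanishes at $m=m_0$ and has right derivative $\beta qD-1>0$. So $\Delta_{m_1}(1,m_0)>0$ for some $m_1>m_0$. For $\omega$ slightly below $m_0$ we obtain $\Delta_{m_0}(1,\omega)<0<\Delta_{m_1}(1,\omega)$. ∎

For a slot $s$ with $\sigma_s=-$, let

$$f_s=\sum_{t>s}\beta^{t-s}\,\mathbf 1\{\sigma_s\sigma_{s+1}\cdots\sigma_{t-1}=-\}.$$

This is the discounted number of later slots that are negatively correlated with slot $s$.

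**Lemma 5.** If $f_s>1$ for some $s$ with $\sigma_s=-$, then $\sigma$ does not guarantee indexability.

*Proof.* Choose $M$ so that some such sum, truncated to $t\le M$, exceeds $1$. Take the last slot $s$ with $\sigma_s=-$ whose truncated sum exceeds $1$, and relabel it as slot 1.

For $2\le t<M$, let $S(t+1)=S(t)$ if $\sigma_t=+$, and $S(t+1)=1-S(t)$ otherwise. For $t\ge M$, give $p_{01}(t)$ and $p_{11}(t)$ the values $1/4$ and $1/2$ in the required order. When $m>1/2$, nothing can then be gained after slot $M$.

For $2\le n\le M$, define

$$R_n=\sum_{t=n}^M\beta^{t-n}\,\mathbf 1\{\sigma_n\cdots\sigma_{t-1}=+\},\qquad R_n'=\sum_{t=n}^M\beta^{t-n}-R_n,$$

where an empty product is $+$. If $\sigma_{n-1}=-$, then $\beta R_n$ is the truncated sum $f_{n-1}$. Thus $\beta R_2>1$, while $\beta R_n\le1$ for the later such $n$. If $\sigma_{n-1}=+$, then $R_{n-1}=1+\beta R_n>R_n$. By induction, $R_n<R_2$ for all $n>2$.

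One observation in a slot $n\in[2,M]$ reveals all states up to slot $M$. After it, the user senses exactly the good slots. For $1/2<m<1$, therefore,

$$V_m(2,x)=\max\Big\{0,\ \max_{2\le n\le M}\beta^{n-2}v_n(m,x)\Big\},$$

$$v_n(m,x)=(1-m)\big[x_nR_n+(1-x_n)R_n'\big]-m(1-x_n),$$

where $x_n=\Pr[S(n)=1]\in\{x,1-x\}$ and $x_2=x$.

Given $a<1$, define $m_0$ by $v_2(m_0,a)=0$. As $a\to1$, we have $(1-m_0)/(1-a)\to1/R_2$. Consider $n>2$. If $x_n=x$, then $v_n(m_0,a)/(1-a)\to R_n/R_2-1<0$. If $x_n=1-x$, then $v_n(m_0,a)\to-1$.

So for $a$ close to $1$ we have $V_m(2,x)=\max\{0,v_2(m,x)\}$ near $(m_0,a)$, and $v_2$ has positive slope in $x$. This is the form required in Lemma 4, with

$$D=-\partial_mv_2(m_0,a)=aR_2+(1-a)(1+R_2').$$

Since $\beta m_0D\to\beta R_2>1$ as $a\to1$, Lemma 4(i) applies. ∎

We now treat the order sequences in turn.

- *$\sigma$ is always $-$.* Then $f_1=\beta/(1-\beta^2)$, which exceeds $1$ when $\beta>\varphi$.

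- *$\sigma$ is not constant and is eventually $+$.* Its last negative slot has $f_s=\beta/(1-\beta)$, which exceeds $1$ when $\beta>1/2$.

- *$\sigma$ is not constant and is eventually $-$.* Let $\beta>1/2$, and relabel the last positive slot as slot 1. From slot 2 on, use a fixed channel with $0<p_{11}<p_{01}$ and $\beta(1-p_{01})>1/2$.

  Take $k\in(\mathcal T(p_{11}),p_{01})$. For $x\ge p_{11}$ and $n\ge1$ we have $\mathcal T^n(x)\le\mathcal T(p_{11})<k$. Hence $U_k(x)=0$ for $x\ge p_{11}$, and $U_k(0)=\beta(p_{01}-k)$. By (6), $V_m(2,x)=c\max\{0,x-k\}$ for $x\ge p_{11}$, where
  $$c=\frac1{1+\beta(p_{01}-k)},\qquad 1-m=c(1-k),\qquad \frac{dm}{dk}=c\,\big(1-\beta(1-m)\big).$$
  Choose any $a\in(\mathcal T(p_{11}),p_{01})$, and let $m_0=\mu(a)<\mu(p_{01})=p_{01}$. Then $D=1/(1-\beta(1-m_0))$ and $\beta(1-m_0)>1/2$. So $\beta(1-m_0)D>1$, and Lemma 4(ii) applies.

- *$\sigma$ changes infinitely often.* There are negative slots $s$ and $s+n$, with $n\ge2$ and only positive slots between them. Each $t>s$ is counted in exactly one of $f_s$ and $f_{s+n}$. Hence
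  $$f_s+\beta^nf_{s+n}=\frac{\beta}{1-\beta}.$$
  The right side exceeds $1+\beta^2$ at $\beta=0.57$, and the difference increases with $\beta$. For $\beta\ge0.57$, one of $f_s$ and $f_{s+n}$ therefore exceeds $1$, and Lemma 5 applies. ∎

## Appendix B: Proof of Theorem 5(a)

Let $\beta_t=\beta(1-\eta_t)$, a nonincreasing sequence. Since the session length is independent of the channel, we may run the channel forever and give slot $t$ the weight $\gamma_t=\beta_1\cdots\beta_{t-1}$. We prove $G_m\ge0$ and apply Lemma 2 with $(a,b)=(1,0)$. A shifted hazard rate is again nondecreasing, so it suffices to start in slot 1.

All beliefs after the first slot lie in $[p_{11},p_{01}]$. If $m\ge p_{01}$, neither user senses after the first slot, and $G_m=\omega\ge0$. Assume from now on that $m<p_{01}$. By Lemma 1 the belief $p_{01}$ is active, so a user always senses right after a bad observation.

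Write $r=p_{01}-p_{11}$, $\tau=\mathcal T(p_{11})$, $V_t(x)=V_m(t,x)$ and $A_t(x)=V_m(t,x;1)$. Value iteration from zero has nonnegative iterates that increase with each $\beta_t$. Hence $V_{t+1}\le V_t$ and $A_{t+1}\le A_t$. A resting user either never senses or first senses after some delay $n$, so

$$V_m(t,x;0)\le\max\Big\{0,\ \sup_{n\ge1}A_t(\mathcal T^n(x))\Big\}. \tag{8}$$

*Step 1: if $r<1$, the slope $s_t$ of the affine function $A_t$ is positive.*

Let $D_t=V_t(p_{01})-V_t(p_{11})$. By (4), $s_t=1-\beta_tD_{t+1}$. We have $V_t(p_{01})=A_t(p_{01})>0$, and (8) gives

$$A_t(p_{11})\le V_t(p_{11})\le\max\{A_t(p_{11}),A_t(p_{01})\}.$$

Thus $0\le D_t\le rs_t$ if $s_t\ge0$, and $D_t=rs_t$ otherwise. In both cases $D_t$ is $s_t$ times a number in $[0,r]$. So $s_t=1-q_ts_{t+1}$ with $q_t\in[0,r]$. The $s_t$ are bounded, because $0\le V_t\le V_1$. Iterating gives the alternating series

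$$s_t=1-q_t+q_tq_{t+1}-\cdots\ge1-r>0.$$

*Step 2: if $(t,\tau)$ is passive, so is every $(t',x)$ with $t'\ge t$ and $x\le\tau$.*

If $r=1$, then $\tau=p_{01}$ is never passive. Let $r<1$, and let $\omega_o$ be the stationary belief. Since $\mathcal T^n(\tau)-\omega_o=(-r)^{n+2}(1-\omega_o)$, we have $\mathcal T^n(\tau)\le\mathcal T^2(\tau)<\tau$ for $n\ge1$. Passivity, (8) and Step 1 give

$$A_t(\tau)\le\max\{0,A_t(\mathcal T^2(\tau))\}.$$

As $A_t$ is strictly increasing, this forces $A_t(\tau)\le0$. Hence $A_{t'}(x)\le0\le V_m(t',x;0)$.

*Step 3: user I makes each good observation no later than user II.*

Let $\nu(n)$ be the next sensing slot after a good observation in slot $n$. The beliefs after that observation are $p_{11},\tau,\mathcal T(\tau),\dots$, all at most $\tau$. By Step 2, $\nu(n)\in\{n+1,n+2,\infty\}$, and $\nu(n)=\infty$ implies $\nu(n')=\infty$ for $n'>n$. So $\nu$ is nondecreasing.

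Let $n_j$ be the slot of a user's $j$th good observation, or $\infty$ if there is none. Once a user starts sensing, it continues until it sees a good state. Therefore

$$n_{j+1}=\min\{t\ge\nu(n_j):S(t)=1\}.$$

This is the same nondecreasing function of $n_j$ for both users. User I sees the first good slot of the sample path, so $n_1^{\rm I}\le n_1^{\rm II}$. By induction, $n_j^{\rm I}\le n_j^{\rm II}$ for all $j$. With $\gamma_\infty=0$,

$$G_m=\mathbb E\sum_j\big(\gamma_{n_j^{\rm I}}-\gamma_{n_j^{\rm II}}\big)\ge0.\qquad∎$$

## Appendix C: Proof of Theorem 5(b)

In the notation of Appendix B, $\beta_1=\beta_2=\beta$, $\beta_3=\beta-3r$, and $\beta_t=\beta-2r$ for $t\ge4$. Since $\beta>\varphi$, every sufficiently small $r<1/2$ satisfies

$$(1-r)\,\frac{\beta_3}{1-\beta_3^2}>1. \tag{9}$$

For instance, $r=0.1$ works when $\beta=1$. Here $\mathcal T(x)=1-rx$, $\tau=1-r(1-r)$ and $\omega_o=1/(1+r)$.

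A bad slot is always followed by a good one, which the optimal policy senses when $m<1$. We may therefore restrict attention to policies made of *visits*. A visit senses one slot and, if that slot is bad, the next one too. A visit that starts in slot $t$ with belief $x<1$ has value

$$v_t(m,x)=x-m+(1-x)\beta_t(1-m)=(1-m)(1-x)\Big[\frac1{1-x}+\beta_t-\frac1{1-m}\Big].$$

For $0<m<1$, this increases with $x$ and with $\beta_t$. The value of a policy is the expected sum of $\gamma_tv_t$ over its visits. Define $m_0\in(0,1)$ by $v_4(m_0,\tau)=0$.

*Step 1: the values at $m_0$.* We have

$$\frac1{1-\tau}-\frac1{1-\omega_o}=\frac r{1-r}<2r,\qquad\frac1{1-\tau}-\frac1{1-p_{11}}=\frac1{1-r}>2r.$$

So the function $v=v_1(m_0,\cdot)=v_2(m_0,\cdot)$ satisfies $v(p_{11})<0<v(\omega_o)$. A visit that starts in a slot $t\ge3$ has belief at most $\tau$, so its value is at most $0$. Hence

$$V_{m_0}(1,\omega;1)=v(\omega),\qquad V_{m_0}(1,\omega;0)=\beta\max\{0,v(\mathcal T(\omega))\}.$$

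Their difference is negative at $p_{11}$ and nonnegative at $\omega_o$. It therefore vanishes at some $\omega^*\in(p_{11},\omega_o]$. Since $\mathcal T(\omega^*)\ge\omega_o$, we have $v(\mathcal T(\omega^*))>0$.

Define two policies.

- Policy $\pi$ rests in slot 1 and starts a visit in slot 2. After each good observation, it rests for one slot and starts a new visit.
- Policy $\pi'$ senses in slot 1. If $S(1)=1$, it never senses again. Otherwise it follows $\pi$ from slot 2.

Under either policy, all visits after the first start in slots $t\ge4$ with belief $\tau$, and have value $0$ at $m_0$. So at $(m_0,\omega^*)$ the policies have values $\beta v(\mathcal T(\omega^*))$ and $v(\omega^*)$, which are equal.

*Step 2: $\pi'$ attains $V_m(1,\omega^*;1)$ for $m$ slightly below $m_0$.* After a good observation in slot $n$, a visit that starts in slot $n+j$ has belief $\mathcal T^j(1)$. Unless $j=2$ and $n\ge2$, its value at $m_0$ is at most

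$$-\delta=\max\{v_2(m_0,p_{11}),\ v_3(m_0,\tau),\ v_4(m_0,\mathcal T^4(1))\}<0.$$

All later visits have value at most $0$ at $m_0$. The discounted active time from any slot on is bounded by a constant $C$. A continuation that begins with such a visit is thus worth at most $-\delta+C(m_0-m)$ under subsidy $m$. For $m$ close to $m_0$, this is worse than resting forever. The remaining visits, with $j=2$ and $n\ge2$, have positive value for $m<m_0$. The best continuation makes exactly these visits, as $\pi'$ does.

*Step 3: the reversal.* Let $L$ and $L'$ be the expected discounted active times of $\pi$ and $\pi'$ from $\omega^*$. Policy $\pi$ never rests in two consecutive slots, so its $j$th active slot is no later than slot $2j$. Also $\gamma_t\ge\beta_3^{t-1}$. Its discounted active time is therefore at least $\beta_3/(1-\beta_3^2)$ on every sample path.

If $S(1)=0$, the two policies agree from slot 2 on. Since $\omega^*>1-r$, (9) gives

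$$L'-L\le1-\omega^*\frac{\beta_3}{1-\beta_3^2}<0.$$

For $m$ slightly below $m_0$, Steps 1 and 2 now yield

$$\Delta_m(1,\omega^*)\le(m_0-m)(L'-L)<0=\Delta_{m_0}(1,\omega^*).$$

Take $\omega$ slightly above $\omega^*$. By Lemma 1, $\Delta_m(1,\omega)<0<\Delta_{m_0}(1,\omega)$. Since $m<m_0$, the arm is not indexable. ∎
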